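# A Short Proof of the Speedup Bound for Asynchronous Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Newton methods for $F(x)=0$ are considered in Bojańczyk's model. Accuracy is measured by a majorant of the error, and evaluations of $F$ and $F'$ take fixed times $a\le b$, the same in sequential and in parallel computation. Bojańczyk's theorem says that, as the tolerance tends to zero, the optimal parallel method is at most 4 times faster than the optimal sequential one. A direct counting argument is given which shows that, for every tolerance, one explicit sequential method needs at most 3 times as long as any parallel method in the class. The theorem follows. A separate short argument shows that the best constant in his asymptotic comparison is $\log_3 8=1.892\ldots$.

Categories and Subject Descriptors: G.1.0 [**Numerical Analysis**]: General—*parallel algorithms*; G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations—*iterative methods*

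General Terms: Algorithms, Theory

Additional Key Words and Phrases: asynchronous iteration, Shamanskii's method, speedup

## 1. *Introduction*

Let $x^*$ be a simple zero of a function $F\colon D\subset R^N\to R^N$, and suppose that we wish to approximate $x^*$ by Newton steps, starting from a nearby point $x_0$. On a multiprocessor the evaluations of $F$ and $F'$ may overlap, and a step may use a derivative taken at an earlier iterate. Such iterations were studied by Kung [5]. Bojańczyk [1] defined the class ANM of asynchronous Newton methods and showed that, in his cost model, parallelism within this class gains at most a factor of 4 [1, Theorem 4.2].

His proof identifies an optimal parallel method and then passes to the sequential case through a family of two-process methods, whose rates are found from a difference equation. Each of the two comparisons costs a factor of 2. For the first one the reader is referred to the thesis [2], which we have not seen. We know of no other proof.

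Our proof needs no optimal parallel method, intermediate method, or difference equation. We cut time into intervals as long as one evaluation of $F'$. A derivative begun in an interval cannot be used in that interval, so additional processes are of no help there, and a single process can keep up at a bounded cost.

The model is taken from [1], but none of the results of that paper is used. Reusing one derivative for several steps is due to Traub [8] and Shamanskii [6]. A reuse period equal to the ratio of the two evaluation costs, which is also our choice, occurs in the work of Doikov et al. [4] on cubic regularization. In that setting Chayti and Jaggi [3] obtain upper bounds of the same order for a two-process method and for sequential reuse.

Section 2 describes the model. Section 3 contains the whole proof of the speedup bound. Section 4, which is not needed for that proof, determines the best constant.

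## 2. *Asynchronous Newton Methods*

*Definition.* A method $\phi$ is in the class ANM if its iterates are given by

$$x_i=x_{j(i)}-[F'(x_{l(i)})]^{-1}F(x_{j(i)}),\qquad i\ge1,\tag{2.1}$$

where $0\le l(i)\le j(i)<i$, the sequences $\{j(i)\}$ and $\{l(i)\}$ are nondecreasing, and $j(i)\to\infty$.

An evaluation of $F$ takes time $a$ and an evaluation of $F'$ takes time $b$, where $0<a\le b$. These are the costs $C(F)$ and $C(F')$ of [1], and they include the linear algebra. As in the comparison made there, the same costs apply to sequential and parallel methods. The number of processes is unlimited, and communication is free.

A method is always taken together with a schedule, and $t_i$ denotes the time at which $x_i$ becomes available. The values $F(x_0)$, $F'(x_0)$, and $x_1$ are given at time 0, so $t_1=0$ and $t_i\ge0$ for $i\ge1$. We put $t_0=-b$. An evaluation cannot begin before its argument is known, and therefore

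$$t_i\ge t_{j(i)}+a,\qquad t_i\ge t_{l(i)}+b,\qquad i\ge1.\tag{2.2}$$

Following [1, Sect. 4], we measure accuracy by the majorant

$$f_0=\|x_0-x^*\|,\qquad f_i=Cf_{j(i)}f_{l(i)},$$

where $C$ is a constant and $q=Cf_0$ lies in $(0,1)$. Then $Cf_i=q^{p_i}$, where

$$p_0=1,\qquad p_i=p_{j(i)}+p_{l(i)}.\tag{2.3}$$

We call $p_i$ the *order* of $x_i$. For $0<\epsilon<1$, let $\mathrm{comp}(\epsilon,\phi)$ be the earliest time at which $\phi$ has an iterate with $f_i\le\epsilon f_0$. Equivalently, it is the earliest time at which $\phi$ has an iterate of order at least

$$P=P(\epsilon)=1+\frac{\log(1/\epsilon)}{\log(1/q)}.$$

*Remark.* The theorems below, like Bojańczyk's, compare majorants. For completeness we recall the standard reason (cf. [10]) that $f_i$ bounds the error. Suppose that

$$\|[F'(x^*)]^{-1}(F'(x)-F'(y))\|\le2A\|x-y\|$$

on the ball $J\subset D$ with center $x^*$ and radius $\Gamma$, that $0<A\Gamma<1/5$, and that $x_0\in J\setminus\{x^*\}$. Put $C=3A/(1-2A\Gamma)$, so that $C\Gamma<1$. For $x,y\in J$, the Neumann series shows that $F'(y)$ is invertible and $\|[F'(y)]^{-1}F'(x^*)\|\le1/(1-2A\Gamma)$. Hence

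$$x-[F'(y)]^{-1}F(x)-x^*=[F'(y)]^{-1}\int_0^1\bigl[F'(y)-F'(x^*+\theta(x-x^*))\bigr](x-x^*)\,d\theta$$

has norm at most $\frac C3(2\|y-x^*\|+\|x-x^*\|)\|x-x^*\|$. Since $j$ and $l$ are nondecreasing, so is $\{p_i\}$. Thus $f_{j(i)}\le f_{l(i)}\le\Gamma$, and $\|x_i-x^*\|\le f_i$ follows by induction.

For $k\ge1$, the sequential method $\phi_k$ runs in cycles numbered $r=0,1,\ldots$. A cycle starting at $y_0$ consists of the steps

$$y_m=y_{m-1}-[F'(y_0)]^{-1}F(y_{m-1}),\qquad m=1,\ldots,k,$$

and the next cycle starts at $y_k$. By (2.3), the order of $y_m$ is $m+1$ times that of $y_0$. A cycle costs $b+ka$, and the first step of cycle 0, which yields $x_1$, ends at time 0. Consequently

$$\text{step $m$ of cycle $r$ has order }(m+1)(k+1)^r\text{ and ends at time }r(b+ka)+(m-1)a.\tag{2.4}$$

The *optimal sequential method* of [1] is $\phi_{\bar k}$, where $\bar k$ minimizes the complexity index [9]

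$$z_k=\frac{b+ka}{\log(k+1)}.$$

## 3. *Comparison with a Sequential Method*

Put $n=\lceil b/a\rceil$. Then $b\le na<b+a\le2b$.

LEMMA. *Let $x_i$, $i\ge1$, be an iterate of any method in ANM. Write $t_i=rb+s$, where $r\ge0$ is an integer and $0\le s<b$, and put $m=\lfloor s/a\rfloor+1$. Then $m\le n$ and*

$$p_i\le(m+1)(n+1)^r.$$

PROOF. We have $m\le n$ because $s<na$. For the bound on $p_i$ we use induction on $r$. Call an iterate *old* if it is available strictly before time $rb$. An old iterate has order at most $(n+1)^r$. For $x_0$, which is the only old iterate when $r=0$, this is clear. For the others it is the induction hypothesis.

Follow the chain $x_i,\ x_{j(i)},\ x_{j(j(i))},\ldots$ until it first meets an old iterate. By (2.2) each step goes back in time by at least $a$. Since $ma>s$, there are at most $m$ steps. Again by (2.2), the derivative used in each of these steps is taken at an iterate available by time $t_i-b<rb$, that is, at an old iterate. Applying (2.3) along the chain, we see that $p_i$ is a sum of at most $m+1$ orders of old iterates. □

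THEOREM 3.1. *In the model of Section 2, for every $\phi\in\mathrm{ANM}$, with any number of processes, and every $0<\epsilon<1$,*

$$\mathrm{comp}(\epsilon,\phi_n)\le3\,\mathrm{comp}(\epsilon,\phi).$$

PROOF. Let $x_i$ be an iterate of $\phi$ with $p_i\ge P$. Then $i\ge1$, and we take $r,s,m$ as in the lemma. By the lemma and (2.4), step $m$ of cycle $r$ of $\phi_n$ has order at least $p_i$. It ends at time

$$r(b+na)+(m-1)a\le3rb+s\le3t_i.\qquad\square$$

Thus the fastest sequential method for a given $\epsilon$ is within a factor of 3 of every parallel method. Bojańczyk states his theorem for the fixed method $\phi_{\bar k}$, and compares the leading terms of the costs as $\epsilon\to0$. This form follows at once.

COROLLARY (BOJAŃCZYK'S THEOREM). *There is a constant $K$, depending only on $a$ and $b$, such that for every $\phi\in\mathrm{ANM}$ and every $0<\epsilon<1$,*

$$\mathrm{comp}(\epsilon,\phi_{\bar k})\le3\,\mathrm{comp}(\epsilon,\phi)+K.$$

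*In particular, for all sufficiently small $\epsilon$, no method in ANM is more than 4 times faster than $\phi_{\bar k}$.*

PROOF. If $(k+1)^r<P\le(k+1)^{r+1}$, then $\phi_k$ first reaches order $P$ in cycle $r$. Both $\mathrm{comp}(\epsilon,\phi_k)$ and $z_k\log P$ then lie between $r(b+ka)$ and $(r+1)(b+ka)$, so

$$|\mathrm{comp}(\epsilon,\phi_k)-z_k\log P|\le b+ka.\tag{3.1}$$

Since $z_{\bar k}\le z_n$, Theorem 3.1 gives the inequality with $K=2b+(\bar k+n)a$. Finally, $\mathrm{comp}(\epsilon,\phi)\ge\frac13\mathrm{comp}(\epsilon,\phi_n)$, and the right-hand side exceeds $K$ when $\epsilon$ is small. □

*Remark.* Section 3 of [1] lets the constant of the majorant vary from step to step within a range $[C',C]$, where $C'>0$ and $Cf_0<1$. In that case $C'f_i\ge(C'f_0)^{p_i}$ and $Cf_i\le(Cf_0)^{p_i}$. The order needed for tolerance $\epsilon$ therefore lies between two values of $P$ whose ratio is bounded in $\epsilon$. By (3.1) the corollary remains true, with $K$ depending also on $C$, $C'$, and $f_0$.

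## 4. *The Best Constant*

A different argument gives the exact constant in the corollary. It uses the number $\lambda>1$ defined by

$$\lambda^{-a}+\lambda^{-b}=1.$$

This is Shannon's equation for counting messages made of two symbols with durations $a$ and $b$ [7].

THEOREM 4.1. *Let $\gamma=\log_38$. In the model of Section 2 there is a constant $K'$, depending only on $a$ and $b$, such that for every $\phi\in\mathrm{ANM}$ and every $0<\epsilon<1$,*

$$\mathrm{comp}(\epsilon,\phi_{\bar k})\le\gamma\,\mathrm{comp}(\epsilon,\phi)+K'.$$

*When $a=b$, the factor $\gamma$ cannot be replaced by a smaller one.*

PROOF. We claim that $p_i\le\lambda^{t_i+b}$. This holds for $i=0$, and by (2.2), (2.3), and induction,

$$p_i\le\lambda^{t_i+b}(\lambda^{-a}+\lambda^{-b})=\lambda^{t_i+b}.$$

Hence $\log P/\log\lambda\le\mathrm{comp}(\epsilon,\phi)+b$. By (3.1) it suffices to find a $k$ with $z_k\le\gamma/\log\lambda$.

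Put $u=\lambda^{-b}\le\frac12$ and $k=\lfloor1/u\rfloor\ge2$. Then $1/(k+1)<u\le1/k$, and the function $v(1-v)^k$ decreases on this interval. Thus

$$\lambda^{-(b+ka)}=u(1-u)^k\ge\frac1k\Bigl(1-\frac1k\Bigr)^k\ge\frac1{4k}\ge(k+1)^{-\gamma}.$$

The last two inequalities hold because $(1-1/k)^k$ and $(k+1)^\gamma/k$ increase for $k\ge2$ and equal $\frac14$ and $4$, respectively, at $k=2$. Taking logarithms gives $z_k\le\gamma/\log\lambda$.

Now let $a=b$. Newton's method with $F$ and $F'$ evaluated simultaneously doubles the order in time $a$, so its cost is $(a/\log2)\log P+O(1)$. On the other hand, $z_k=a(k+1)/\log(k+1)$ is smallest at $k=2$, where it equals $3a/\log3$. By (3.1) the ratio of the two costs tends to $3\log2/\log3=\gamma$ as $\epsilon\to0$. □

Since $\gamma<2$, in this model any number of processes gains asymptotically less than a factor of 2 over the optimal sequential method.
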